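\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,mathtools,bm}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\mmse}{\mathrm{mmse}}

\newtheorem{theorem}{\textbf{Theorem}}[section]
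\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\begin{document}
\title{I-MMSE relations for adaptive measurements\\ and the exact limits of active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the estimation of a high dimensional signal from linear or quantized measurements, each selected from a pool of Gaussian vectors in view of the previous outcomes. We prove that the I-MMSE relation in the measurement rate survives this feedback, along each trajectory, for every selection rule and every pool of sub-exponential size. Combining it with the I-MMSE relation of a side channel gives a replica formula with memory for the mutual information and the minimum mean-square error.

Three consequences follow for general i.i.d.\ priors. With linear measurements, selection is useless: Tanaka's formula holds for every rule. For halfspaces we determine the optimal learning curve and prove that uncertainty sampling attains it. Finally we obtain the learning curve of query by committee, and with it the error exponent predicted by Seung, Opper and Sompolinsky in 1992.
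\end{abstract}

\section{Introduction}
The replica symmetric formulas for the mutual information (MI) and the minimum mean-square error (MMSE) of random linear estimation \cite{Tanaka} and of generalized linear models are now theorems \cite{RP,BMDK,BKMMZ}. They concern measurement matrices drawn before any outcome is seen. In active learning, contextual bandits and quantized sensing with feedback, each measurement is instead chosen in view of the previous outcomes. The rows of the matrix are then non-Gaussian, dependent, and correlated with the signal. One cannot integrate by parts with respect to them, a global interpolation alters the decisions of the learner, and the free energy need not concentrate.

Barbier and Macris \cite{BM} showed, without using the replica formula, that the derivatives of the MI in the measurement rate and in the signal-to-noise ratio (snr) are functions of the same MMSE, so that one determines the other. The relation in the measurement rate, first obtained by Reeves and Pfister \cite{RP}, is local: it describes the effect of appending a few measurements to existing data. This suggests that it should not depend on how those data were collected.

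We prove that this is so, and that two such local relations suffice to solve the adaptive problem. An arbitrary learner affects the limit only through the distribution of one scalar per measurement, the margin of the chosen row with respect to the current posterior mean. Optimal design thereby becomes a scalar problem, which we solve for linear measurements and for halfspaces. The method is a {\it pathwise interpolation} with a side channel hidden from the learner. Hiding it prevents the learner from aligning the rows with the residual error. Working along each trajectory removes the need for concentration of the free energy.

We close with the related literature. Query learning of the perceptron was studied by statistical physics methods in \cite{KR,SOS}, and pool-based selection in \cite{CSZ}. In particular Seung, Opper and Sompolinsky \cite{SOS} analysed query by committee with the replica method. Exponential decay of the error, with non-sharp exponents, is proved in \cite{FSST,BL} for active learning and in \cite{BFNPW} for one-bit sensing with adaptive thresholds (see also \cite{KBAU}). Bounds of the right order for arbitrary adaptive rows are in \cite{ACD}. Exact asymptotics are known for a single round of selection followed by empirical risk minimization \cite{KMT}. The closest result we know is for linear bandits with a Gaussian posterior, where random matrix methods show that the error does not depend on the policy; see \cite{SZB} and the work credited there. Our proof borrows the pointwise I-MMSE identity \cite{VW}, decorrelation by a Gaussian side channel \cite{Eldan}, the conditional central limit theorem for projections \cite{DF,RP}, and the Hamilton--Jacobi approach to inference \cite{Mourrat,CX}.

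\section{Adaptive estimation: Setting and results}
\subsection{Adaptively chosen measurements}
The signal $\bS\in\RR^N$ has law $P_0=p_0^{\otimes N}$, with $\rho\defeq\EE S_1^2\in(0,\infty)$. There are $M=\lfloor\alpha N\rfloor$ measurements, and $\alpha>0$ is fixed as $N\to\infty$. At step $\mu$ the learner picks a row $\bphi_\mu\in\RR^N$ and a threshold $\tau_\mu\in\RR$, and receives
\begin{equation}
y_\mu\sim P_{\rm out}(\,\cdot\,|\,\bphi_\mu\cdot\bS-\tau_\mu).
\end{equation}
The data are $\cD_\mu\defeq(\bphi_\nu,\tau_\nu,y_\nu)_{\nu\le\mu}$. A \emph{policy} specifies the law of $(\bphi_\mu,\tau_\mu)$ given $\cD_{\mu-1}$, the draw being conditionally independent of $\bS$. This includes learners with private randomness, since the likelihood of the signal depends on that randomness only through the data. We consider three types of channel $P_{\rm out}(y|z)$.
\begin{itemize}
\item[(L)] $y=z+\sqrt\Delta Z$, with $Z\sim\cN(0,1)$ and $\Delta>0$.
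\item[(F)] The output alphabet is finite and each $P_{\rm out}(y|\cdot)$ is continuous on $\bar\RR\defeq[-\infty,\infty]$.
\item[(S)] $y={\rm sign}(z)$, and $p_0$ is not purely atomic.
\end{itemize}

Let $\gamma\defeq\cN(0,{\rm Id}/N)$, let $\pi_\mu$ be the law of $\bphi_\mu$ given $\cD_{\mu-1}$, and let $W_2$ be the quadratic Wasserstein distance. A sequence of policies is \emph{admissible} if
\begin{equation}
\cW_N\defeq\frac1M\sum_{\mu=1}^M\EE\,W_2(\pi_\mu,\gamma)^2\longrightarrow0 .
\end{equation}
Fresh Gaussian rows with adaptive thresholds have $\cW_N=0$. The next two examples have $\tau_\mu=0$, and are admissible by Talagrand's inequality $W_2(\pi,\gamma)^2\le 2\,{\rm KL}(\pi\|\gamma)/N$ \cite{Tal}.

A \emph{$K$-choice policy} receives $K$ fresh candidates of law $\gamma$ at each step and measures one of them. Then $\pi_\mu\le K\gamma$.

A \emph{pool policy} sees $n$ independent rows of law $\gamma$ from the start and measures $M$ distinct ones, chosen sequentially by any rule. Summing over the possible lists of indices shows that the law of $(\bS,\cD_M)$ is at most $n^M$ times its law for i.i.d.\ rows. The chain rule gives $\sum_\mu\EE\,{\rm KL}(\pi_\mu\|\gamma)\le M\ln n$. Thus every pool policy with $n=e^{o(N)}$ is admissible.

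We write $i_N(\alpha)\defeq I(\bS;\cD_M)/N$ and $\mmse_N(\alpha)\defeq\EE\|\bS-\EE[\bS|\cD_M]\|^2/N$. Below, $G$ is an independent standard Gaussian, $\Psi$ and $\psi$ are its distribution function and density, and $\ent$ is the entropy in nats (of a Bernoulli law, when applied to a number).

\subsection{The I-MMSE relation and the replica formula}
The prior enters through
\begin{align*}
I(h)&\defeq I(S_1;\sqrt h\,S_1+G),\\
R(v)&\defeq\sup_{h\ge0}\{I(h)-hv/2\}.
\end{align*}
The function $I$ is concave, with $0\le 2I'(h)\le\min(\rho,1/h)$ \cite{GSV}. In case (S), $R(0)=I(\infty)=\infty$, by lower semicontinuity of the MI.

Let $\cI(\omega,v)$ be the MI across $P_{\rm out}$ for an input of law $\cN(\omega,v)$, extended by continuity to $\omega\in\bar\RR$. For $v\le E$ set
\begin{equation}
\cJ(\omega,E,v)\defeq\EE\,\cI(\omega+\sqrt{E-v}\,G,\,v),
\end{equation}
and for $v>E$ set $\cJ(\omega,E,v)\defeq\cI(\omega,E)$.

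We introduce the side channel $\bU(h)\defeq h\bS+\bB(h)$, where $\bB$ is an independent Brownian motion. The policy has no access to it. Let $\cF_{\mu,h}$ be generated by $\cD_\mu$ and $(\bU(h'))_{h'\le h}$. Let $\mm_{\mu,h}$ and $\Sigma_{\mu,h}$ be the mean and covariance of $\bS$ given $\cF_{\mu,h}$. Define
\begin{equation*}
V_{\mu,h}\defeq\frac{{\rm tr}\,\Sigma_{\mu,h}}N,\quad
\imath_{\mu,h}\defeq\frac1N\ln\frac{dP(\,\cdot\,|\cF_{\mu,h})}{dP_0}(\bS).
\end{equation*}
These are random variables, with $\EE V_{M,0}=\mmse_N(\alpha)$ and $\EE\,\imath_{M,0}=i_N(\alpha)$. Given a sequence $h_N\to0$, the \emph{margin} of measurement $\mu$ is
\begin{equation}
\omega_\mu\defeq\bphi_\mu\cdot\mm_{\mu-1,h_N}-\tau_\mu .
\end{equation}
Set $E_N(t)\defeq V_{\lfloor tN\rfloor,h_N}$ and $\imath_N(t)\defeq\imath_{\lfloor tN\rfloor,0}$. Let $\nu_N$ be the image of Lebesgue measure on $[0,M/N)$ under $t\mapsto(t,\omega_{\lfloor tN\rfloor+1})$. We use weak convergence on $[0,\alpha]\times\bar\RR$ for $\nu_N$, the $L^1$ norm for $E_N$, and finite dimensional distributions for $\imath_N$.

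\begin{theorem}[Adaptive replica formula]\label{thm:main}
Take any admissible policy. Every subsequence has a further subsequence, and a choice of $h_N\to0$, along which $(\nu_N,E_N,\imath_N)$ converges in law to a triple $(ds\,\nu_s(d\omega),E,i)$, and $\EE\,\imath_N(t)\to\EE\,i(t)$. Almost surely, for all $t\in[0,\alpha]$,
\begin{align}
i(t)&=\int_0^t ds\int\nu_s(d\omega)\,\cI(\omega,E(s)),\label{rate}\\
i(t)&=\min_{0\le v\le\rho}\cP_t(v),\label{replica}
\end{align}
and $E(t)$ is the smallest minimizer in \eqref{replica}, where
\begin{equation}\label{potential}
\cP_t(v)\defeq R(v)+\int_0^t ds\int\nu_s(d\omega)\,\cJ(\omega,E(s),v).
\end{equation}
\end{theorem}

\begin{remark}
Equation \eqref{rate} is the $\alpha$ I-MMSE relation. The potential \eqref{potential} has memory: each measurement contributes according to the error at the time it was chosen. Subsequences and random limits are unavoidable, since a policy may depend on the parity of $N$ or toss a coin. In the applications below the limits are deterministic and the side channel is absent.
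\end{remark}

\subsection{Linear measurements}
Tanaka's formula for i.i.d.\ rows can be written
\begin{equation}\label{tanaka}
i_{\rm lin}(\alpha)\defeq\min_{0\le v\le\rho}\Big\{R(v)+\frac\alpha2\ln\Big(1+\frac v\Delta\Big)\Big\}.
\end{equation}
Let $E_{\rm lin}(\alpha)$ be the smallest minimizer. The \emph{Bayes regret} of a $K$-choice policy is the expected sum over $\mu$ of the gaps between $\bphi_\mu\cdot\bS$ and the largest such product among the candidates. Let $c_K$ be the expected maximum of $K$ independent standard Gaussians.

\begin{theorem}[Selection does not help]\label{thm:lin}
In case (L), every admissible policy satisfies
\begin{equation*}
i_N(\alpha)\to i_{\rm lin}(\alpha),\quad \liminf_N\mmse_N(\alpha)\ge E_{\rm lin}(\alpha).
\end{equation*}
Every $K$-choice policy has $\mmse_N(\alpha)\to E_{\rm lin}(\alpha)$ at continuity points of $E_{\rm lin}$. The smallest Bayes regret is
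\begin{equation*}
Nc_K\int_0^\alpha\big(\sqrt\rho-\sqrt{\rho-E_{\rm lin}(t)}\big)\,dt+o(N),
\end{equation*}
and the greedy rule attains it.
\end{theorem}

\begin{remark}
Differentiating \eqref{tanaka} shows that both I-MMSE relations of \cite{BM} hold for every admissible policy. The condition $n=e^{o(N)}$ is sharp. From a pool of size $e^{cN}$, rejection sampling produces rows of law $\cN(0,(1+\epsilon){\rm Id}/N)$ for some $\epsilon>0$, up to an exponentially small error. This divides $\Delta$ by $1+\epsilon$.
\end{remark}

\subsection{Active learning of halfspaces}
Now let $y={\rm sign}(z+\sqrt\Delta Z)$. This is of type (F) if $\Delta>0$, and we assume (S) if $\Delta=0$. Let $q_\mu(\bx)$ be the probability, given $\cD_{\mu-1}$, that the row $\bx$ with threshold $0$ receives the label $+1$. We consider three policies, and attach to each a random variable $\Omega_E$ which will be its margin when the error is $E$.
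\begin{itemize}
\item \emph{Median thresholds.} Draw $\bphi_\mu\sim\gamma$ and let $\tau_\mu$ be a posterior median of $\bphi_\mu\cdot\bS+\sqrt\Delta Z$. Set $\Omega_E=0$.
\item \emph{Uncertainty sampling} \cite{LG}. Among $K$ candidates, measure one that minimizes $|q_\mu-1/2|$. Set $\Omega_E=\sqrt{\rho-E}\,\xi_K$, where $\xi_K$ is the closest to zero of $K$ independent standard Gaussians.
\item \emph{Query by committee} (QBC) with $2k$ members, redrawn for each candidate as in \cite{FSST}. Examine Gaussian candidates in turn, draw $2k$ independent labels from the predictive law of each, and measure the first one with a tied vote (or the $N$th, so that $\pi_\mu\le N\gamma$). Let $\Omega_E$ have the law $\cN(0,\rho-E)$ reweighted by $w(\omega/\sqrt{E+\Delta})$, where $w\defeq(\Psi(1-\Psi))^k$.
\end{itemize}
With $j\defeq\psi^2/(\Psi(1-\Psi))$ define, for $v\le E$,
\begin{equation}\label{kernel}
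\kappa(E,v)\defeq\frac1{2(v+\Delta)}\,\EE\,j\Big(\frac{\Omega_E+\sqrt{E-v}\,G}{\sqrt{v+\Delta}}\Big).
\end{equation}
The three choices give kernels $\kappa_\infty$, $\kappa_K$ and $\kappa_{\rm QBC}$. A \emph{learning curve} for $\kappa$ is a measurable function $E$ such that, for every $t\ge0$, $E(t)$ is the smallest minimizer over $v\in[0,\rho]$ of
\begin{equation}\label{curve}
R(v)+\int_0^t ds\int_0^{v\wedge E(s)}\kappa(E(s),u)\,du .
\end{equation}

\begin{theorem}[Optimal active learning]\label{thm:half}
Each of the three kernels has exactly one learning curve, denoted $E_\infty$, $E_K$ and $E_{\rm QBC}$ respectively.
\begin{itemize}
\item[$i)$] Every admissible policy has $\liminf_N\mmse_N(\alpha)\ge E_\infty(\alpha)$. Every $K$-choice policy has $\liminf_N\mmse_N(\alpha)\ge E_K(\alpha)$.
\item[$ii)$] At continuity points of the respective curves, $\mmse_N(\alpha)$ tends to $E_\infty(\alpha)$ for median thresholds, to $E_K(\alpha)$ for uncertainty sampling, and to $E_{\rm QBC}(\alpha)$ for QBC. Also $E_K\to E_\infty$ at continuity points as $K\to\infty$.
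\item[$iii)$] The same statements hold for the Bayes probability of mislabelling a fresh Gaussian row, with each $E$ replaced by $\frac1\pi\arccos\sqrt{(\rho-E)/(\rho+\Delta)}$.
\end{itemize}
\end{theorem}

Thus a myopic rule is optimal at almost every horizon, even for priors with first order phase transitions. The curve $E_\infty$ is the exact limit both of pool-based active learning and of one-bit compressed sensing with adaptive thresholds.

\begin{corollary}[Error exponents]\label{cor}
In case (S) there is an absolute constant $c_0$ such that every limit in Theorem~\ref{thm:main} obeys $|i(t)-I(1/E(t))|\le c_0$. If $I(h)\sim\frac d2\ln h$ with $d>0$, then as $\alpha\to\infty$,
\begin{equation*}
-\frac{\ln E_\infty(\alpha)}{2\alpha}\to\frac{\ln2}d,\qquad
-\frac{\ln E_{\rm QBC}(\alpha)}{2\alpha}\to\frac{I_k}d,
\end{equation*}
where $I_k\defeq\int_\RR w\,\ent(\Psi)\big/\int_\RR w$.
\end{corollary}

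For a Gaussian prior $d=1$. The prediction error of QBC is then $e^{-(I_k+o(1))\alpha}$, with $I_1\approx0.52$, as predicted in \cite{SOS}.

\section{A pathwise interpolation method}
We deduce the theorems from six lemmas, whose proofs are deferred to sec.~\ref{sec:lemmas}.

\subsection{The perturbed model}
We allow $h=\infty$, for which $\mm_{\mu,\infty}=\bS$ and $V_{\mu,\infty}=0$. Put
\begin{equation*}
\eta_N\defeq\EE\Big|\frac{\|\bS\|^2}N-\rho\Big|,\qquad
\chi_{\mu,h}\defeq\frac{\EE\|\Sigma_{\mu,h}\|_F^2}{N^2}.
\end{equation*}
Then $\eta_N\to0$, and conditioning on $\cF_{\mu,h}$ gives
\begin{equation}\label{norm}
\EE\big|V_{\mu,h}+\|\mm_{\mu,h}\|^2/N-\rho\big|\le\eta_N .
\end{equation}
The martingale $h\mapsto\mm_{\mu,h}$ satisfies $d\mm=\Sigma\,d\widetilde\bB$, where $\widetilde\bB$ is the innovation Brownian motion \cite{Eldan}. It\^o's isometry gives
\begin{equation}\label{pin}
\int_0^\infty\chi_{\mu,h}\,dh\le\rho/N .
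\end{equation}

Set $V_N(t,h)\defeq V_{\lfloor tN\rfloor,h}$, $e_N(h)\defeq\int_0^\alpha\EE V_N(t,h)dt$ and $\bar\chi_N(h)\defeq M^{-1}\sum_{\mu<M}\chi_{\mu,h}$. By Helly's theorem and \eqref{pin}, we may pass to a subsequence along which the nonincreasing functions $e_N$ converge pointwise to some $e$, and $\bar\chi_N(h)\to0$ for a.e.\ $h>0$. We call these values of $h$ \emph{good}. We choose $h_N\to0$ through good values, so slowly that
\begin{equation}\label{hN}
\bar\chi_N(h_N)\to0,\quad\frac{\cW_N}{h_N}\to0,\quad e_N(h_N)\to e(0+).
\end{equation}

\subsection{The pathwise I-MMSE relations}
\begin{lemma}[Orthogonal increments]\label{lem:pyth}
For $\mu\le\mu'$ and $h\le h'\le\infty$,
\begin{multline*}
\EE\Big|V_{\mu,h}-V_{\mu',h'}-\frac{\|\mm_{\mu',h'}-\mm_{\mu,h}\|^2}N\Big|\\
\le2\eta_N+2\sqrt\rho\,\chi_{\mu,h}^{1/4}.
\end{multline*}
\end{lemma}

\begin{lemma}[Pathwise snr relation]\label{lem:snr}
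For every fixed $h$,
\begin{equation*}
\max_{n\le M}\EE\Big|\imath_{n,h}-\imath_{n,0}-\frac12\int_0^hV_{n,h'}\,dh'\Big|\to0 .
\end{equation*}
\end{lemma}

\begin{lemma}[Pathwise $\alpha$ relation]\label{lem:alpha}
Define
\begin{equation*}
A_{n,h}\defeq I(h)+\frac1N\sum_{\mu\le n}\cJ(\omega_\mu,V_{\mu-1,h_N},V_{\mu-1,h}).
\end{equation*}
For good $h$, $\max_{n\le M}\EE|\imath_{n,h}-A_{n,h}|\to0$. In case (S) there is also $\delta=\delta(h)>0$ such that $\max_\mu\PP(V_{\mu,h}\wedge V_{\mu,h_N}\le\delta)\to0$.
\end{lemma}

Eliminating the posterior variance between these two relations will give a closed equation, which the next lemma solves.

\begin{lemma}[Hopf formula]\label{lem:hopf}
Let $H_s(v)$ be bounded and measurable on $[0,\alpha]\times[0,\rho]$. Assume each $H_s$ is continuous, concave and nondecreasing, with $H_s(0)=0$. Let $F(t,h)$ be Lipschitz on $[0,\alpha]\times[0,\infty)$ and concave in $h$, with $0\le2\partial_hF\le\rho$, and suppose that
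\begin{equation}\label{HJ}
\partial_tF=H_t(2\partial_hF)\ \text{ a.e.},\qquad F(0,\cdot)=I .
\end{equation}
Then, with $\cP_t\defeq R+\int_0^tH_s\,ds$,
\begin{equation}\label{hopf}
F(t,h)=\min_{0\le v\le\rho}\{\cP_t(v)+hv/2\}.
\end{equation}
Moreover $2\partial_h^+F(t,0)$ is the smallest minimizer of $\cP_t$. It is nonincreasing and right-continuous in $t$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}: taking the limit}
\subsubsection{Compactness}
Let $s,r\ge0$, and integrate $V_N(t,h)-V_N(t+s,h+r)$ over $t\le\alpha-s$ and a bounded range of $h$. The mean of the integral is $O(s+r)$, because $0\le\EE V_N\le\rho$. By Lemma~\ref{lem:pyth} and \eqref{pin}, the negative part of the integrand contributes $o(1)$, uniformly in $s,r$. Its absolute value therefore has mean integral $O(s+r)+o(1)$. So $V_N$ is within $O(\epsilon)+o(1)$, in mean $L^1$ norm, of its averages over a grid of mesh $\epsilon$, and is tight in $L^1_{\rm loc}$. The same argument applies to $E_N$, by \eqref{hN}. The measures $\nu_N$ lie in a compact space.

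Extract a subsequence along which $(\nu_N,E_N,V_N)$ converges in law to $(\nu,E,V)$. The first marginal of $\nu$ is Lebesgue measure, so $\nu=ds\,\nu_s(d\omega)$. By \eqref{norm}, $E_N$ and $V_N$ are uniformly integrable and their limits take values in $[0,\rho]$. By Lemma~\ref{lem:pyth}, the limits are nonincreasing in each variable and $E(t)\ge V(t,0+)$ a.e. Both sides have mean integral $e(0+)$, by \eqref{hN}. Hence
\begin{equation}\label{boundary}
E(t)=V(t,0+)\quad\text{for a.e. }t .
\end{equation}
Using Skorokhod's representation and one more extraction, we may assume that the convergence is almost sure and that $V_N(\cdot,h)\to V(\cdot,h)$ in $L^1(\PP\otimes dt)$ for a.e.\ $h$.

\subsubsection{The limiting equation}
Put
\begin{equation*}
H_s(v)\defeq\int\nu_s(d\omega)\,\cJ(\omega,E(s),v).
\end{equation*}
The function $\cJ$ is continuous. In case (S) this holds for $E,v>0$, which suffices by Lemma~\ref{lem:alpha}. In $A_{\lfloor tN\rfloor,h}$ we may thus replace $E_N$ and $V_N(\cdot,h)$ by their limits. These are monotone, hence continuous a.e., so weak convergence of $\nu_N$ gives, for a.e.\ $h$ and all $t$,
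\begin{equation}\label{defF}
A_{\lfloor tN\rfloor,h}\to F(t,h)\defeq I(h)+\int_0^tH_s(V(s,h))\,ds
\end{equation}
in $L^1(\PP)$. Lemmas~\ref{lem:snr} and \ref{lem:alpha} then show that
\begin{equation*}
F(t,h')-F(t,h)=\frac12\int_h^{h'}V(t,r)\,dr
\end{equation*}
for a.e.\ $(t,h,h')$. Since $F$ is uniformly Lipschitz in $t$, it has a Lipschitz version which is concave in $h$ and has $2\partial_hF=V$ a.e. It therefore solves \eqref{HJ}. The same two lemmas give $\limsup_N\EE|\imath_N(t)-A_{\lfloor tN\rfloor,h}|\le\rho h/2$. Hence $\imath_N(t)$ converges jointly in law, and with its mean, to $i(t)\defeq F(t,0)$. Letting $h\to0$ in \eqref{defF} and using \eqref{boundary} proves \eqref{rate}.

\subsubsection{Solving the equation}
We check the hypotheses on $H_s$. They are clear in case (L), where $\cJ=\frac12\ln(1+(v\wedge E)/\Delta)$. In the other cases $\cJ$ is bounded, vanishes at $\omega=\pm\infty$, and tends to $0$ as $v\to0$. Let $p_y(x,v)\defeq\EE P_{\rm out}(y|x+\sqrt vG)$ and let $b$ be a scalar Brownian motion. Evaluated at $(\omega+b_{E-v},v)$, the pair $(p_y,\partial_xp_y)$ is a martingale as $v$ decreases. It\^o's formula gives, for $0<v<E$,
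\begin{equation}\label{fisher}
\partial_v\cJ(\omega,E,v)=\frac12\,\EE\sum_y\frac{(\partial_xp_y)^2}{p_y}(\omega+b_{E-v},v).
\end{equation}
This is nonnegative. It is nonincreasing in $v$ because $(p,q)\mapsto q^2/p$ is convex. So $H_s$ is nondecreasing and concave, and Lemma~\ref{lem:hopf} yields \eqref{replica}. By \eqref{boundary}, the smallest minimizer is a version of $E$. \hfill$\square$

\subsection{Removing the side channel and comparing policies}
A statement about a \emph{typical} $\mu$ refers to $\mu$ drawn uniformly from $\{1,\dots,M\}$, independently of everything else. We keep the subsequence and the $h_N$ chosen above.

\begin{lemma}[The side channel is negligible]\label{lem:remove}
Consider a $K$-choice policy in case (L), or one of the three policies for halfspaces. For typical $\mu$,
\begin{equation}\label{remove}
\EE V_{\mu-1,0}-\EE V_{\mu-1,h_N}\to0 .
\end{equation}
For halfspaces, the Bayes prediction errors given $\cF_{\mu-1,0}$ and $\cF_{\mu-1,h_N}$ also differ by $o(1)$, and for a.e.\ $s$ the law of $|\omega|$ under $\nu_s$ is that of $|\Omega_{E(s)}|$.
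\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
Let $\kappa$ be one of the three kernels and $E^*$ a learning curve for it on $[0,\alpha]$. For each $t\le\alpha$ let $E(t)$ be the smallest minimizer of
\begin{equation*}
R(v)+\int_0^tds\int_0^{v\wedge E(s)}k_s(u)\,du,
\end{equation*}
where $k_s\ge0$ and the inner integrals are bounded.
\begin{itemize}
\item[$a)$] If $\kappa$ is $\kappa_\infty$ or $\kappa_K$, and $k_s(u)\le\kappa(E(s),u)$ for $E(\alpha)<u<E(s)$, then $E\ge E^*$ on $[0,\alpha)$.
\item[$b)$] If $k_s=\kappa(E(s),\cdot)$, then $E=E^*$.
\end{itemize}
\end{lemma}

We use two observations. First, $\EE V_{\mu,h}$ is nonincreasing in $\mu$ and $h$, and any policy can be prolonged beyond $\alpha$ with i.i.d.\ rows. Thus, along the subsequence,
\begin{equation}\label{lower}
\liminf_N\mmse_N(\alpha)\ge\EE\,E(\alpha+)=\EE\,E(\alpha).
\end{equation}
When \eqref{remove} holds, we also have
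\begin{equation}\label{upper}
\limsup_N\mmse_N(\alpha)\le\EE\,E(\alpha-).
\end{equation}
Second, for bounded $f$ the variables $f(\omega_\mu)-\EE[f(\omega_\mu)|\cF_{\mu-1,h_N}]$ are bounded martingale differences. So $\nu$ can be computed from the conditional laws of the margins.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lin}]
Since $V(s,h)\le E(s)$, the function $F$ also solves \eqref{HJ} with $H_s(v)=\frac12\ln(1+v/\Delta)$. Lemma~\ref{lem:hopf} gives $i=i_{\rm lin}$ and $E=E_{\rm lin}$ for every subsequential limit. The MMSE statements follow from \eqref{lower} and \eqref{upper}.

At step $\mu$ the best candidate has mean reward $c_K\EE\|\bS\|/\sqrt N\to c_K\sqrt\rho$. The chosen one has mean reward $\EE[\bphi_\mu\cdot\mm_{\mu-1,0}]\le c_K\EE\|\mm_{\mu-1,0}\|/\sqrt N$, with equality for the greedy rule. The left side of \eqref{remove} equals $\EE\|\mm_{\mu-1,h_N}-\mm_{\mu-1,0}\|^2/N$. With \eqref{norm}, this shows that $\|\mm_{\lfloor tN\rfloor,0}\|^2/N\to\rho-E_{\rm lin}(t)$ in $L^1(\PP\otimes dt)$, which gives the regret.
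\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:half}]
For halfspaces \eqref{fisher} reads
\begin{equation}\label{slope}
\partial_v\cJ(\omega,E,v)=\frac1{2(v+\Delta)}\EE\,j\Big(\frac{\omega+\sqrt{E-v}\,G}{\sqrt{v+\Delta}}\Big).
\end{equation}
Since $(1-\Psi(x))/\psi(x)=\int_0^\infty e^{-xr-r^2/2}dr$, we have
\begin{equation*}
\frac1{j(x)}=\int_0^\infty\!\!\int_0^\infty\cosh(x(r-r'))\,e^{-(r^2+r'^2)/2}\,dr\,dr'.
\end{equation*}
So $j$ is even and decreasing in $|x|$. Convolution with a centered Gaussian preserves this property, and \eqref{slope} is even and decreasing in $|\omega|$.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:remove}, any limit $E$ for one of the three policies is almost surely a learning curve for its kernel. This proves existence. Lemma~\ref{lem:comp}$b)$ gives uniqueness, and \eqref{lower}, \eqref{upper} give the three limits in $ii)$.

For a general policy put $k_s(u)\defeq\int\nu_s(d\omega)\partial_u\cJ(\omega,E(s),u)$. Then $k_s\le\kappa_\infty(E(s),\cdot)$. For a $K$-choice policy, $|\omega_\mu|$ is at least the smallest absolute margin of the candidates. Given $\cF_{\mu-1,h_N}$, the latter is distributed as $|\xi_K|\,\|\mm_{\mu-1,h_N}\|/\sqrt N$. By \eqref{norm}, $|\omega|$ under $\nu_s$ stochastically dominates $\sqrt{\rho-E(s)}\,|\xi_K|$ for a.e.\ $s$, whence $k_s\le\kappa_K(E(s),\cdot)$. Lemma~\ref{lem:comp}$a)$, on a longer horizon, and \eqref{lower} prove $i)$.

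The same lemma gives $E_K\ge E_\infty$. For large $K$ we have $\kappa_K\ge(1-\epsilon)\kappa_\infty$ on $\{E_\infty(\alpha)\le u\le E\le\rho\}$. Applying the lemma to $t\mapsto E_\infty((1-\epsilon)t)$ gives $E_K(t)\le E_\infty((1-\epsilon)t)$ for $t<\alpha$. This completes $ii)$.

Finally, Lemma~\ref{lem:clt} below and \eqref{norm} show that, for typical $\mu$, the Bayes prediction error given $\cF_{\mu-1,h_N}$ is
\begin{equation*}
\frac1\pi\,\EE\arccos\sqrt{\frac{(\rho-V_{\mu-1,h_N})_+}{\rho+\Delta}}+o(1).
\end{equation*}
The Bayes error is nonincreasing in $\mu$ and $h$. The argument for \eqref{lower} and \eqref{upper} therefore gives $iii)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
The supremum defining $R(v)$ is attained at some $h\le1/v$. Hence, for $0<v<v'$,
\begin{gather*}
I(1/v)-\tfrac12\le R(v)\le I(1/v),\\
R(v)-R(v')\le(v'-v)/(2v).
\end{gather*}
Compare $\cP_t(v)$ with $\cP_t(E(t))$ and let $v\uparrow E(t)>0$. This gives $\int_0^tk_s(E(t))ds\le1/(2E(t))$. Both $\ent(\Psi(x))$ and $j(x)$ are of order $|x|\psi(x)$ at infinity, so $c_1\defeq\sup\ent(\Psi)/j$ is finite. By \eqref{slope}, $H_s(v)\le2c_1v\,k_s(v)$ for $v\le E(s)$. Therefore
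\begin{equation*}
0\le i(t)-R(E(t))=\int_0^tH_s(E(t))\,ds\le c_1,
\end{equation*}
which proves the first claim. For median thresholds, \eqref{rate} gives $i(t)=t\ln2$. For QBC it gives $i'(t)=\EE[w(X)\ent(\Psi(X))]/\EE w(X)$, with $X\sim\cN(0,\rho/E(t)-1)$. This ratio is bounded below and tends to $I_k$ as $E(t)\to0$. So $i(t)\to\infty$, then $E(t)\to0$ by the first claim, and $i(t)\sim I_kt$.
\end{IEEEproof}

\section{Proofs of the lemmas}\label{sec:lemmas}
\subsection{Preliminaries}
We enlarge the probability space as follows. Given $\cD_{\mu-1}$, the triple $(\bphi_\mu,\tau_\mu,\bg_\mu)$ is drawn independently of $\bS$, $\bU$ and the earlier $\bg$'s, with $(\bphi_\mu,\bg_\mu)$ an optimal coupling of $\pi_\mu$ and $\gamma$. The vector $\bg_\mu$ is not part of the data.

The estimator $\bU(h)/h$ has error covariance ${\rm Id}/h$, and the posterior mean is at least as good in every direction. So $\bu\defeq\bS-\mm_{\mu-1,h}$ satisfies $\EE[\bu\bu^{\sf T}|\cD_{\mu-1}]\preceq{\rm Id}/h$. Because the policy does not see the side channel, $\bphi_\mu-\bg_\mu$ is conditionally independent of $\bu$. For typical $\mu$ we obtain
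\begin{equation}\label{hidden}
\EE\big[((\bphi_\mu-\bg_\mu)\cdot\bu)^2\big]\le\cW_N/h .
\end{equation}

\begin{lemma}[Conditional central limit theorem]\label{lem:clt}
Let $h$ be good or equal to $h_N$, and let $\mu$ be typical. The law of $\bphi_\mu\cdot\bu$ given $(\cF_{\mu-1,h},\bphi_\mu,\tau_\mu)$ has variance bounded in $L^1$. Its bounded Lipschitz distance to $\cN(0,V_{\mu-1,h})$ tends to zero in probability. The same holds for a fresh Gaussian row in place of $\bphi_\mu$.
\end{lemma}
\begin{IEEEproof}
By \eqref{hidden} it is enough to treat $\bg=\bg_\mu$, for which the mean variance is at most $\rho$. Write $V=V_{\mu-1,h}$, and let $\bu'$ be a conditionally independent copy of $\bu$ given $\cF_{\mu-1,h}$. Lemma~\ref{lem:pyth} with $h'=\infty$ gives $\|\bu\|^2/N-V\to0$. Also $\EE(\bu\cdot\bu'/N)^2=\bar\chi_N(h)\to0$. For real $x$, integration over $\bg$ gives
\begin{align*}
&\EE\big|\EE[e^{\mathrm{i}x\bg\cdot\bu}|\cF_{\mu-1,h},\bg]-e^{-x^2V/2}\big|^2\\
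&=\EE\Big[e^{-\frac{x^2}{2N}\|\bu-\bu'\|^2}-2e^{-\frac{x^2}2(V+\|\bu\|^2/N)}+e^{-x^2V}\Big],
\end{align*}
which tends to zero. Integrate against $e^{-x^2}dx$. The resulting distance between characteristic functions metrizes weak convergence on each compact set of laws with bounded second moment.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:pyth}}
Write $\mm=\mm_{\mu,h}$, $\Sigma=\Sigma_{\mu,h}$ and $\bd=\mm_{\mu',h'}-\mm$. By \eqref{norm}, $V_{\mu,h}-V_{\mu',h'}$ is within $2\eta_N$ of $(\|\bd\|^2+2\mm\cdot\bd)/N$ in $L^1$. By Jensen and Cauchy--Schwarz,
\begin{align*}
\EE|\mm\cdot\bd|&\le\EE|\mm\cdot(\bS-\mm)|\le\EE\big[\|\mm\|\,\|\Sigma\|_F^{1/2}\big]\\
&\le N\sqrt\rho\,\chi_{\mu,h}^{1/4}.
\end{align*}

\subsection{Proof of Lemma \ref{lem:snr}}
The Brownian motion $\bB$ is independent of $(\bS,\cD_n)$. It\^o's formula for the posterior density gives the pointwise identity \cite{VW}
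\begin{align}
N(\imath_{n,h}-\imath_{n,0})={}&\frac12\int_0^h\|\bS-\mm_{n,h'}\|^2dh'\nonumber\\
&+\int_0^h(\bS-\mm_{n,h'})\cdot d\bB(h').\label{duncan}
\end{align}
The last term has variance at most $N\rho h$. By Lemma~\ref{lem:pyth}, \eqref{pin} and H\"older's inequality, replacing $\|\bS-\mm_{n,h'}\|^2/N$ by $V_{n,h'}$ costs at most $h\eta_N+\sqrt\rho\,h^{3/4}(\rho/N)^{1/4}$ in $L^1$.

\subsection{Proof of Lemma \ref{lem:alpha}}
Let $Q_{\mu,h}$ be the mass function or density of $y_\mu$ given $(\cF_{\mu-1,h},\bphi_\mu,\tau_\mu)$. The policy cancels from Bayes' formula, so
\begin{equation}\label{chain}
\imath_{n,h}=\imath_{0,h}+\frac1N\sum_{\mu\le n}\ln\frac{Q_{\mu,\infty}(y_\mu)}{Q_{\mu,h}(y_\mu)}.
\end{equation}
The law of large numbers gives $\imath_{0,h}\to I(h)$ in $L^1$. Let $\cH(\omega,v)$ be the output entropy for an input $\cN(\omega,v)$. Define $\bar\cH$ from $\cH$ as $\cJ$ was defined from $\cI$. Then $\cJ(\omega,E,v)=\bar\cH(\omega,E,v)-\bar\cH(\omega,E,0)$. It suffices to show, for $h$ good or infinite, that $-\ln Q_{\mu,h}(y_\mu)$ can be replaced in \eqref{chain} by
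\begin{equation}\label{target}
\bar\cH(\omega_\mu,V_{\mu-1,h_N},V_{\mu-1,h}).
\end{equation}
In case (S) with $h=\infty$ both vanish, and we exclude this case.

\subsubsection{Passing to entropies}
The variables $\ln Q_{\mu,h}(y_\mu)+\ent(Q_{\mu,h})$ are martingale differences for $(\cF_{\mu,h})_\mu$. Their second moments are bounded for a finite alphabet. In case (L) the densities are at most $(2\pi\Delta)^{-1/2}$. Moreover a density $Q$ of variance $\sigma^2$ obeys $Q\{-\ln Q>x\}\le(2+\sigma^2)e^{-x/2}$ for $x\ge0$, as one sees by splitting at distance $e^{x/2}$ from its mean. So by Lemma~\ref{lem:clt} the second moments are bounded on average over $\mu$. We may therefore replace $-\ln Q_{\mu,h}(y_\mu)$ by $\ent(Q_{\mu,h})$, at a cost $O(N^{-1/2})$.

\subsubsection{The lower bound in case (S)}
Choose $h'$ with $I(h')\ge I(h)+\alpha\ln2+1$. The summands in \eqref{chain} are nonnegative, and the entropies are at most $\ln2$. So $\imath_{\mu,h'}-\imath_{\mu,h}\ge1$, up to an error that vanishes in $L^1$ uniformly in $\mu$. Take $\delta=1/h'$ and $A=\{V_{\mu,h}\le\delta\}\in\cF_{\mu,h}$. By \eqref{duncan},
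\begin{equation*}
\EE[\mathbf 1_A(\imath_{\mu,h'}-\imath_{\mu,h})]\le\tfrac12h'\delta\,\PP(A)=\tfrac12\PP(A).
\end{equation*}
Hence $\PP(A)\to0$. The same proof works with $h_N$ in place of $h$, since $\imath_{0,h_N}\to0$ in $L^1$ by \eqref{duncan}.

\subsubsection{Gaussian approximation}
Let $\mu$ be typical. Put $v\defeq V_{\mu-1,h}$ and $\bd\defeq\mm_{\mu-1,h}-\mm_{\mu-1,h_N}$. We claim that
\begin{equation}\label{gauss}
\ent(Q_{\mu,h})-\cH(\omega_\mu+\bphi_\mu\cdot\bd,\,v)\to0\quad\text{in }L^1.
\end{equation}
For $h=\infty$ this is an identity. For good $h$ it follows from Lemma~\ref{lem:clt}. In case (F) use the uniform continuity of $P_{\rm out}$. In case (S) use $v>\delta$, which makes the distribution functions uniformly close. In case (L) use translation invariance, the weak continuity of Gaussian channel MI under a second moment bound \cite{WV}, and the bound $\frac12\ln(1+\text{variance}/\Delta)$ for uniform integrability.

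In case (L), $\cH$ does not depend on $\omega$. Then \eqref{gauss} and Lemma~\ref{lem:pyth} give \eqref{target}.

\subsubsection{Decoupling the margin from the side channel}
In the remaining cases project $v$ onto $[0,2\rho]$, or onto $[\delta,2\rho]$ in case (S). This changes nothing with probability tending to one, and $\cH$ is now bounded and uniformly continuous. By \eqref{hidden} at $h_N$ and Jensen's inequality, we may replace $\bphi_\mu\cdot\bd$ by $\bg_\mu\cdot\bd$. The latter is Gaussian given $\cF_{\mu-1,h}$, but the learner could have correlated it with $\omega_\mu$. We show that this has no effect. For $x\in\bar\RR$ define
\begin{equation*}
D_\mu(x)\defeq\cH(x+\bg_\mu\cdot\bd,v)-\EE_G\cH\Big(x+\frac{\|\bd\|}{\sqrt N}G,v\Big).
\end{equation*}
Let $c_\mu\defeq\EE[D_\mu(\omega_\mu)|\cF_{\mu-1,h}]$. Conditioning also on the earlier $\bg$'s does not change $c_\mu$. So the $D_\mu(\omega_\mu)-c_\mu$ are bounded martingale differences, and we need only prove $\EE|c_\mu|\to0$.

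Let $\varepsilon$ be the sign of $c_\mu$. Given $\cF_{\mu-1,h_N}$, the triple $(\varepsilon,\bd,v)$ is independent of $(\omega_\mu,\bg_\mu)$. Hence
\begin{gather*}
\EE|c_\mu|=\EE\,\Gamma(\omega_\mu)\le\EE\sup_x|\Gamma(x)|,\\
\Gamma(x)\defeq\EE[\varepsilon D_\mu(x)\,|\,\cF_{\mu-1,h_N},\bg_\mu].
\end{gather*}
Take a conditionally independent copy $(\varepsilon',\bd',v')$. For fixed $x$, $\EE\,\Gamma(x)^2$ equals
\begin{equation*}
\EE\big[\varepsilon\varepsilon'\,{\rm Cov}_{\bg}\big(\cH(x+\bg\cdot\bd,v),\cH(x+\bg\cdot\bd',v')\big)\big].
\end{equation*}
Given $\cF_{\mu-1,h_N}$, $\bd$ is centered with covariance at most $\Sigma_{\mu-1,h_N}$. Thus $\EE(\bd\cdot\bd'/N)^2\le\bar\chi_N(h_N)\to0$, while $\EE\|\bd\|^2/N\le\rho$. The Gaussian pair $(\bg\cdot\bd,\bg\cdot\bd')$ has tight variances and vanishing covariance, so $\EE\,\Gamma(x)^2\to0$. The functions $x\mapsto\cH(x+z,v)$ are equicontinuous on the compact set $\bar\RR$ for bounded $z$, and $\bg\cdot\bd$ is tight. A finite net now gives $\EE\sup_x|\Gamma(x)|\to0$.

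We have replaced $-\ln Q_{\mu,h}(y_\mu)$ by $\EE_G\cH(\omega_\mu+\|\bd\|G/\sqrt N,v)$. Lemma~\ref{lem:pyth} gives $\|\bd\|^2/N=V_{\mu-1,h_N}-V_{\mu-1,h}+o(1)$ in $L^1$, which yields \eqref{target}.

\subsection{Proof of Lemma \ref{lem:hopf}}
We adapt the classical uniqueness argument for semiconcave solutions \cite[sec.~3.3]{Evans}. Let $\widetilde F$ be the right side of \eqref{hopf}. The minimum exists because $R$ is lower semicontinuous. The function $\widetilde F$ is Lipschitz and concave in $h$, and $\widetilde F(0,\cdot)=I$ by concavity of $I$. Almost every $t$ is a Lebesgue point of $s\mapsto H_s\in C[0,\rho]$. If $\widetilde F$ is differentiable at $(t,h)$ for such a $t$, and $v$ is a minimizer, then $2\partial_h\widetilde F=v$ and $\partial_t\widetilde F=H_t(v)$. So $\widetilde F$ satisfies the same hypotheses as $F$.

The difference $F-I$ is bounded and $I(h)=o(h)$. By concavity $\partial_hF\to0$ as $h\to\infty$. Then \eqref{HJ} and dominated convergence give $F(t,h)-I(h)\to0$ uniformly in $t$, and likewise for $\widetilde F$. For $\epsilon>0$ the Lipschitz function $\beta\defeq(|F-\widetilde F|-\epsilon)_+$ thus has compact support. It satisfies $\partial_t\beta=a\,\partial_h\beta$ a.e. Here $a(t,h)$ is twice the slope of the chord of $H_t$ between $2\partial_h^+F$ and $2\partial_h^+\widetilde F$, or twice the left derivative if they coincide. Both endpoints are nonincreasing in $h$ and $H_t$ is concave. So $a\ge0$ is nondecreasing in $h$.

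The endpoints cannot both vanish on the support of $\beta(t,\cdot)$, for then $F-\widetilde F$ would be constant, hence zero, from that point on. So $a$ is finite up to the right end of the support. Integrating by parts, for a.e.\ $t$,
\begin{equation*}
\frac d{dt}\int_0^\infty\!\beta\,dh=-a(t,0)\beta(t,0)-\int\beta\,d_ha\le0 .
\end{equation*}
As $\beta(0,\cdot)=0$, we get $\beta=0$ for every $\epsilon$, and $F=\widetilde F$.

Let $v_0$ be the smallest minimizer of $\cP_t$, and $v_h$ a minimizer in \eqref{hopf}. Then $hv_h\le2(F(t,h)-F(t,0))\le hv_0$. Limit points of $v_h$ as $h\to0$ minimize $\cP_t$, so $v_h\to v_0$ and $2\partial_h^+F(t,0)=v_0$. For $t'>t$ the function $\cP_{t'}-\cP_t$ is nondecreasing, so the smallest minimizer is nonincreasing in $t$. Its right limit at $t$ minimizes $\cP_t$ and hence equals $v_0$.

\subsection{Proof of Lemma \ref{lem:remove}}
Let $\mu$ be typical. Write $\mm=\mm_{\mu-1,h_N}$, $V=V_{\mu-1,h_N}$ and $\bth=\mm/\sqrt{V+\Delta}$. Primes denote the same quantities for a second copy of the side observation, conditionally independent given $\cD_{\mu-1}$. Limits are in probability. Note that $V+\Delta$ is bounded above and away from zero with probability tending to one.

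\subsubsection{Bounded densities}
For halfspaces, let $\widetilde q$ be the analogue of $q_\mu$ given $\cF_{\mu-1,h_N}$. Lemma~\ref{lem:clt} shows that for a fresh $\bg\sim\gamma$,
\begin{equation}\label{pred}
\widetilde q(\bg)-\Psi(\bg\cdot\bth)\to0 .
\end{equation}
We claim that $\pi_\mu\le C_\mu\gamma$, with $C_\mu$ a tight function of $\cD_{\mu-1}$. Only QBC needs an argument. There $C_\mu$ can be taken as the inverse of the acceptance probability. By Jensen's inequality, applied twice, this probability is at least $\EE[\widetilde q(\bg)(1-\widetilde q(\bg))|\cD_{\mu-1}]^k$. By \eqref{pred}, the variable inside is bounded away from zero in probability, and so is its conditional mean. This proves the claim. It also shows that the cap of $N$ candidates is reached with vanishing probability.

Consequently, if $\bx$ is a function of $\cD_{\mu-1}$ and of the two side observations, Gaussian anti-concentration gives
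\begin{equation}\label{anti}
\bphi_\mu\cdot\bx\to0\quad\Longrightarrow\quad\|\bx\|^2/N\to0 .
\end{equation}

\subsubsection{The two copies agree}
By the chain rule and data processing,
\begin{equation*}
\sum_\mu I(\bU(h_N);y_\mu|\cD_{\mu-1},\bphi_\mu,\tau_\mu)\le NI(h_N)=o(N).
\end{equation*}
By Pinsker's inequality, the predictive laws of $y_\mu$ with and without the side observation are asymptotically equal. So are those of the two copies. We apply Lemma~\ref{lem:clt} to each copy.

In case (L) we get $\omega_\mu-\omega_\mu'\to0$. For median thresholds, the predictive probability tends to $1/2$, since an atom at the threshold has vanishing mass by Lemma~\ref{lem:clt}. Thus $\omega_\mu\to0$ and $\omega'_\mu\to0$. In both cases \eqref{anti} gives $\|\mm-\mm'\|^2/N\to0$.

For the other two policies we get $\Psi(\bphi_\mu\cdot\bth)-\Psi(\bphi_\mu\cdot\bth')\to0$. The arguments are tight because $C_\mu$ is, so \eqref{anti} gives $\|\bth-\bth'\|^2/N\to0$. By \eqref{norm}, $\|\bth\|^2/N=(\rho-V)/(V+\Delta)+o(1)$, a strictly decreasing function of $V$. Hence $V-V'\to0$, and again $\|\mm-\mm'\|^2/N\to0$.

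By uniform integrability this convergence holds in $L^1$. The left side of \eqref{remove} equals $\EE\|\mm-\mm'\|^2/(2N)$, so \eqref{remove} follows.

\subsubsection{The margins}
We now have $\|\bth-\bth'\|^2/N\to0$ in all cases. Average \eqref{pred} for the second copy over its side observation. This gives $q_\mu(\bg)-\Psi(\bg\cdot\bth)\to0$, and hence the statement on prediction errors.

For uncertainty sampling it follows that $|\omega_\mu|$ is, up to $o(1)$, the smallest absolute margin of the candidates. For QBC the acceptance function is $\binom{2k}{k}w(\bg\cdot\bth)+o(1)$ in $L^1(\gamma)$. For median thresholds we saw that $\omega_\mu\to0$. Since $\|\mm\|^2/N=\rho-V+o(1)$, the conditional law of $|\omega_\mu|$ is in each case asymptotically that of $|\Omega_{V\wedge\rho}|$. This identifies $\nu_s$.

\subsection{Proof of Lemma \ref{lem:comp}}
As at the end of the proof of Lemma~\ref{lem:hopf}, $E$ and $E^*$ are nonincreasing and right-continuous. Let $\delta=E(\alpha)\wedge E^*(\alpha)$. Then $\delta+\Delta>0$, since $R(0)=\infty$ in case (S). On $\{\delta\le u\le E\le\rho\}$ the kernel is bounded below by some $c>0$, and is $L$-Lipschitz in $E$ for some $L$. Indeed $j$ and $w$ have bounded derivatives, and $q\mapsto\EE f(\sqrt q\,\xi)$ is Lipschitz whenever $f''$ is bounded and $\xi$ is centered with finite variance.

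The kernel $\kappa_\infty$ is nonincreasing in $E$ because $j$ decreases in $|x|$. For $\kappa_K$, note that $\xi_K$ has density $f_1\psi$, where $f_1(x)=K(2\Psi(-|x|))^{K-1}$. Thus $\kappa_K(E,u)=\EE[f_1(G_1)f_2(G_2)]$. Here $f_2$ is a rescaling of $j$ that does not depend on $E$, and $G_1,G_2$ are standard Gaussians of correlation $r=\sqrt{(\rho-E)/(\rho-u)}$. The derivative in $r$ is $\EE[f_1'(G_1)f_2'(G_2)]$. It is nonnegative, since $f_1',f_2'$ are odd with the same sign and $r\ge0$. So $\kappa_K$ is also nonincreasing in $E$.

Let $\Lambda(t)\defeq\int_0^t(E^*-E)_+ds$ in case $a)$, and $\Lambda(t)\defeq\int_0^t|E^*-E|ds$ in case $b)$. Suppose $t\le t'$ and $v_1\defeq E(t)<v_2\defeq E^*(t')$. Minimality of $v_1$ and $v_2$ for their potentials gives
\begin{align*}
\int_{v_1}^{v_2}\!du\int_0^t\!ds\,\mathbf 1_{u<E(s)}k_s(u)&\ge R(v_1)-R(v_2)\\
&\ge\int_{v_1}^{v_2}\!du\int_0^{t'}\!ds\,\kappa(E^*(s),u).
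\end{align*}
Subtract the part $s\le t$ of the last integral and divide by $v_2-v_1$. The properties of $\kappa$ yield
\begin{equation}\label{lag}
E(t)<E^*(t')\quad\Longrightarrow\quad t'-t\le(L/c)\,\Lambda(t).
\end{equation}
In case $b)$ this also holds with the two curves exchanged.

Let $t_0$ be the largest zero of $\Lambda$, and suppose $t_0<\alpha$. By \eqref{lag} at $t=t_0$ and right-continuity, $E(t_0)\ge E^*(t_0)$. Fix $t>t_0$. For a level $u$, the set $\{s\in(t_0,t]:E(s)<u<E^*(s)\}$ has diameter at most $(L/c)\Lambda(t)$, by \eqref{lag}. It is empty unless $E(t)<u<E(t_0)$. Integrating over $u$,
\begin{equation*}
\int_{t_0}^t(E^*-E)_+\,ds\le\frac Lc\,\big(E(t_0)-E(t)\big)\,\Lambda(t).
\end{equation*}
In case $b)$ add the symmetric inequality. By right-continuity the coefficient of $\Lambda(t)$ is less than one for $t$ close to $t_0$. Then $\Lambda(t)=0$, a contradiction. So $\Lambda(\alpha)=0$, which proves both statements.

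\section{Conclusion}
Two I-MMSE relations, taken along each trajectory, determine the MI and the MMSE even when the measurements depend on the past. Several questions remain. Theorem~\ref{thm:main} applies to a reusable pool of size proportional to $N$, the setting of \cite{CSZ}, but we have not identified the best rule for that pool size. Noiseless labels with a discrete prior are not covered. Our optimal policies use exact posterior probabilities, and we make no claim about their computational cost. Finally, with exponentially large pools the right side of \eqref{hidden} no longer vanishes, and we expect the spectrum of the posterior covariance to enter the answer.

\begin{thebibliography}{99}
\bibitem{Tanaka} T.~Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
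\bibitem{BMDK} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, 2019.
\bibitem{BM} J.~Barbier and N.~Macris, ``I-MMSE relations in random linear estimation and a sub-extensive interpolation method,'' arXiv preprint, April 2017.
\bibitem{KR} W.~Kinzel and P.~Ruj\'an, ``Improving a network generalization ability by selecting examples,'' \emph{Europhys. Lett.}, vol.~13, 1990.
\bibitem{SOS} H.~S. Seung, M.~Opper, and H.~Sompolinsky, ``Query by committee,'' in \emph{Proc. COLT}, 1992.
\bibitem{CSZ} H.~Cui, L.~Saglietti, and L.~Zdeborov\'a, ``Large deviations for the perceptron model and consequences for active learning,'' in \emph{Proc. MSML}, 2020.
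\bibitem{FSST} Y.~Freund, H.~S. Seung, E.~Shamir, and N.~Tishby, ``Selective sampling using the query by committee algorithm,'' \emph{Machine Learning}, vol.~28, 1997.
\bibitem{BL} M.-F. Balcan and P.~M. Long, ``Active and passive learning of linear separators under log-concave distributions,'' in \emph{Proc. COLT}, 2013.
\bibitem{BFNPW} R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{KBAU} U.~Kamilov, A.~Bourquard, A.~Amini, and M.~Unser, ``One-bit measurements with adaptive thresholds,'' \emph{IEEE Signal Process. Lett.}, vol.~19, 2012.
\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{KMT} G.~Kolossov, A.~Montanari, and P.~Tandon, ``Towards a statistical theory of data selection under weak supervision,'' in \emph{Proc. ICLR}, 2024.
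\bibitem{SZB} P.~Singhvi, Y.~Zou, and A.~Bhattacharjee, ``Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits,'' arXiv:2609.28718, 2026.
\bibitem{VW} K.~Venkat and T.~Weissman, ``Pointwise relations between information and estimation in Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.
\bibitem{DF} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol.~12, 1984.
\bibitem{Mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol.~4, 2021.
\bibitem{CX} H.-B. Chen and J.~Xia, ``Free energy of multi-layer generalized linear models,'' \emph{Commun. Math. Phys.}, vol.~400, 2023.
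\bibitem{Tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{LG} D.~D. Lewis and W.~A. Gale, ``A sequential algorithm for training text classifiers,'' in \emph{Proc. SIGIR}, 1994.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed. Amer. Math. Soc., 2010.
\end{thebibliography}
\end{document}
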